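# When does the phylogenetic BIC detect false evolutionary shifts?

Claude

*Autonomous unpublished manuscript*

## Summary

**1.** The phylogenetic Bayesian information criterion (pBIC) selects shifts in Ornstein–Uhlenbeck models and is regarded as conservative. We ask on which trees, and for how many traits, it avoids false shifts. We study its exact minimizer over configurations of at most $n^{1-\epsilon}$ shifts, on ultrametric trees with $n\to\infty$ tips and a fixed number $m$ of independent traits. Variances are estimated. Adaptation rates are either known, or estimated in a compact positive range on trees whose node ages have some spread.

**2.** Suppose that shifts are measured as jumps in tip means. If the sample variance in the penalty is replaced by the stationary variance, the number of false shifts is asymptotically Poisson. Up to a vanishing error, its mean has order $(\log n)^{m/2-1}n^{-1}\sum_x\min(a_x,1)^{m/2}$, where the $a_x$ are the node ages. If typical distances between tips do not vanish, pBIC itself avoids false shifts exactly when this quantity tends to 0. This always holds for one trait, and fails on constant-rate Yule trees for two or more.

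**3.** Suppose instead that shifts are measured as changes in the optimum, as in the original formula. For $m\ge2$, pBIC then overfits with non-vanishing probability on every sequence of trees in our setting. On constant-rate Yule trees it selects $n^{1-4/(3m)+o(1)}$ false shifts if $\epsilon<4/(3m)$. For one trait, under a moment condition on young nodes, the results of point 2 hold with the ages raised to the power $-1/2$.

**4.** Under the conditions of point 2, adding $(m-1)\log\log n$ per shift removes the overfitting of the jump form.

**Key-words:** effective resistance, model selection, Ornstein–Uhlenbeck process, phylogenetic comparative method, Poisson approximation

## Introduction

Shifts in the optimum of an Ornstein–Uhlenbeck (OU) process are a standard description of adaptation along a phylogeny (Hansen 1997). When their positions are unknown, classical information criteria select too many of them (Ho & Ané 2014). Khabbazian *et al.* (2016) responded with pBIC, which extends the modified BIC of Zhang & Siegmund (2007) to correlated species, and they described it as free from overfitting. Later simulations with one trait found it conservative (Zhang, Kenney & Ho 2024). One observation in the original study points the other way: with four traits and no true shift, pBIC gave false positives and the ordinary BIC was the more cautious criterion.

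Existing theory does not explain this. Bastide, Mariadassou & Robin (2017) proved an oracle inequality for one trait with a known adaptation rate, but it concerns a different penalty and bounds the risk rather than the number of false shifts. We know of no theorem on the selection behaviour of pBIC. The difficulty is that pBIC charges about $2\log n$ for the position of a shift, which is the critical price for a search among $n$ predictors (Foster & George 1994). Consistency proofs for change-points typically charge more (e.g. Zheng, Eckley & Fearnhead 2022). At the critical price the outcome depends on lower-order terms, and in pBIC these come from a determinant that depends on the whole configuration.

We determine here how many false shifts pBIC selects. For independent candidate predictors, a Poisson law and a factor $(\log n)^{m/2-1}$ would follow from the classical theory of chi-square maxima (Leadbetter, Lindgren & Rootzén 1983). On a tree, however, the predictors are linearly dependent, whole paths of them can be almost collinear, and several shifts can be selected jointly when none would be selected alone. We show that joint selection is negligible in one parametrization, whatever the shape of the tree. In the other parametrization it can produce a polynomial number of false shifts.

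The next section states the results, which we then illustrate on random trees. Proofs are in Appendices S1–S4.

## False shifts selected by pBIC

### THE MODEL AND THE CRITERION

Consider a sequence of rooted, binary, ultrametric trees with $n$ tips and positive branch lengths. Let $a_x$ be the age of an internal node $x$, and let $a_b$ be the age of the parent of a branch $b$. Put $t_x=\min(a_x,1)$ and $t_b=\min(a_b,1)$. The vector $z_b$ indicates the $n_b$ tips below $b$. We identify a tip with its terminal branch.

The $m$ traits are independent and Gaussian. Trait $j$ has the stationary OU covariance $\gamma_jV(\alpha_j)$, where $V(\alpha)_{ii'}=e^{-2\alpha a_{ii'}}$ and $a_{ii'}$ is the age of the most recent common ancestor of tips $i$ and $i'$. The true values $\gamma_j,\alpha_j>0$ are fixed.

A configuration $S$ is a set of branches shared by all traits. Its design matrix $X_{S,j}$ has columns $\mathbf 1$ and $w_{bj}z_b$ for $b\in S$. It is *identifiable* if these columns are independent. Khabbazian *et al.* (2016) define

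$$\mathrm{pBIC}(S)=-2\log\mathrm{lik}(S)+2|S|\log(2n-3)+\sum_{j=1}^m\Big\{2\log n+\log\det\big(v_jX_{S,j}'\hat\Sigma_j^{-1}X_{S,j}\big)\Big\},\qquad\text{eqn 1}$$

where $v_j$ is the sample variance of trait $j$. All parameters are fitted by maximum likelihood, separately for each $S$. We restrict $\hat\alpha_j$ to a fixed compact interval of $(0,\infty)$ that contains $\alpha_j$. A one-point interval means that $\alpha_j$ is known.

Two choices of $w_{bj}$ give the same likelihood but different penalties.

- In the **optimum form**, $w_{bj}=1-e^{-\alpha_ja_b}$, evaluated at $\hat\alpha_j$ in eqn 1. This is the formula as published.
- In the **jump form**, $w_{bj}=1$. Khabbazian *et al.* (2016) indicate this use of pBIC for processes with jumps, and Zhang, Kenney & Ho (2024) write the OU regression in this parametrization.

Fix $0<\epsilon<1$. Let $\hat k$ be the size of a minimizer of eqn 1 among identifiable configurations with at most $n^{1-\epsilon}$ shifts, when there is no true shift.

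For the jump form we also allow a true identifiable configuration $S_0$ of bounded size, with bounded tip means. The candidates are then the identifiable sets $S_0\cup S$ with $|S|\le n^{1-\epsilon}$, and $\hat k$ counts the additional shifts. For the optimum form, $S_0=\emptyset$ throughout.

### CONDITIONS ON THE TREE

We always assume (H1). The other two conditions apply only where stated.

- **(H1)** Either the $\alpha_j$ are known, or the empirical variance of the $t_x$ is at least $n^{-o(1)}$.
- **(H2)** The average of $\min(a_{ii'},1)$ over pairs of tips is bounded away from 0.
- **(H3)** $n^{-1}\sum_xt_x^{-4/5}\le(\log n)^{O(1)}$.

The answer is governed by

$$\Lambda_n^{\pm}=(\log n)^{m/2-1}\,\frac1n\sum_xt_x^{\pm m/2}.\qquad\text{eqn 2}$$

We write $\Lambda_n=\Lambda_n^+$ for the jump form and $\Lambda_n=\Lambda_n^-$ for the optimum form.

### A POISSON LAW

The sample variances need not converge on a general tree, so we first separate their effect. Define $\mathrm{pBIC}_\xi$ by replacing $v_j$ with $\gamma_j$ in eqn 1 and adding $\xi$ per shift. Let $\hat k_\xi$ be the resulting number of false shifts. Up to a term that does not depend on $S$, pBIC equals $\mathrm{pBIC}_{\hat\xi}$ with $\hat\xi=\sum_j\log(v_j/\gamma_j)$.

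Let $\gamma_jR_{bj}$ be the variance of the generalized least squares estimate of a single jump on $b$. Using the true $\alpha_j$, set

$$c_b=2\log(2n-3)+\xi+\sum_j\log\frac{w_{bj}^2}{R_{bj}},\qquad q_b=\Pr(\chi_m^2>c_b).$$

With known parameters and no true shift, $q_b$ is the probability that $\{b\}$ beats the empty configuration.

**Theorem 1.** *Assume (H1). Take either the jump form, or the optimum form with $m=1$ and (H3). Let $\xi=\xi_n$ be non-random, bounded below, and $O(\log\log n)$. Then the total variation distance between $\hat k_\xi$ and a Poisson law with mean $\nu_n$ tends to 0, where*

$$\kappa_1e^{-\xi/2}\Lambda_n-o(1)\;\le\;\nu_n\;\le\;\sum_bq_b\;\le\;\kappa_2e^{-\xi/2}\Lambda_n+o(1).$$

*The constants $\kappa_1,\kappa_2>0$ depend only on $m$ and the $\alpha_j$. In the jump form, $\nu_n=\sum_bq_b+o(1)$ if $m\le2$ or if the $\alpha_j$ are equal.*

In the last case, a sum over single branches describes an exhaustive search over configurations, with no restriction on the topology.

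### WHEN pBIC OVERFITS, AND A CORRECTION

**Theorem 2.** *Assume (H1) and (H2). Take either the jump form, or the optimum form with $m=1$ and (H3). Add $\zeta_n$ per shift to eqn 1, with $0\le\zeta_n=O(\log\log n)$, and put $\lambda_n=e^{-\zeta_n/2}\Lambda_n$. Then*

$$\Pr(\hat k=0)\to1\quad\text{if and only if}\quad\lambda_n\to0.$$

*If $\lambda_n$ is bounded, then $\hat k$ is bounded in probability. If $\lambda_n\to\infty$, then $\hat k/\lambda_n$ and its inverse are bounded in probability.*

The choice $\zeta_n=0$ is pBIC itself. Since $\Lambda_n^+\le(\log n)^{m/2-1}$, the theorem has three consequences for the jump form under (H1) and (H2).

1. With one trait, pBIC selects no false shift with probability tending to 1. With two traits, the number of false shifts is bounded in probability.
2. With $\zeta_n=(m-1)\log\log n$, the probability of a false shift tends to 0 for every $m$.
3. If the average of the $t_x$ stays away from 0, a correction in the range of Theorem 2 succeeds exactly when $\zeta_n-(m-2)\log\log n\to\infty$.

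### THE OPTIMUM FORM WITH SEVERAL TRAITS

We use the following representation of a Yule tree with speciation rate $s$, conditioned on $n$ tips and on an origin at age $(\log n)/s$ (Gernhard 2008; Lambert & Stadler 2013). The node ages $H_1,\dots,H_{n-1}$ are independent exponential variables of rate $s$, conditioned to be less than the age of the origin. For $i<i'$, we have $a_{ii'}=\max(H_i,\dots,H_{i'-1})$.

**Theorem 3.** *Take pBIC in its optimum form, with no true shift.*

*(a) Assume only (H1). If $\Lambda_n^-$ is bounded away from 0, then $\liminf\Pr(\hat k\ge1)>0$. This applies to every sequence of trees when $m\ge2$. If $m\ge3$, then $\Pr(\hat k\ge1)\to1$.*

*(b) On Yule trees with a constant rate, if $m\ge2$ and $\epsilon<4/(3m)$, then*

$$\frac{\log\hat k}{\log n}\to1-\frac4{3m}\quad\text{in probability.}$$

The exponent in (b) is produced by pairs of shifts on the two tips of a young cherry. Such a pair is so poorly determined that its total penalty is negative, and it lowers pBIC even if it does not improve the fit.

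The same mechanism shows that (H3) cannot simply be dropped from Theorem 2. Take $m=1$ with $\alpha$ known, one cherry of age $n^{-3/2}$, and all other nodes older than 2. Then $\Lambda_n^-\to0$, but the pair of shifts on the cherry has penalty at most $-\frac12\log n+O_P(1)$, by the calculation in Appendix S4.

## Illustrations with random trees

Take Yule trees with either a constant rate or $s=\log n$. The second choice corresponds to rescaling the tree to unit height. In both cases (H1)–(H3) hold with probability tending to 1. Also, $\Lambda_n^+$ has order $(\log n)^{m/2-1}s^{-m/2}$, and for $m=1$, $\Lambda_n^-$ has order $(s/\log n)^{1/2}$. Theorems 2 and 3 give Table 1.

**Table 1.** False shifts selected by pBIC on large Yule trees, with adaptation rates estimated.

| Form | Traits | Constant rate | Unit height |
|---|---|---|---|
| Jump | 1 | none | none |
| Jump | 2 | Poisson, mean of order 1 | none |
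| Jump | $m\ge3$ | order $(\log n)^{m/2-1}$ | none |
| Optimum | 1 | none | occur with non-vanishing probability |
| Optimum | $m\ge2$ | $n^{1-4/(3m)+o(1)}$, if $\epsilon<4/(3m)$ | occur with non-vanishing probability |

In the second row, for a constant rate and no true shift, the Poisson mean is $(2n-3)^{-1}\sum_b(R_{b1}R_{b2})^{1/2}$ (Appendix S4). Unit-height trees, a common choice in simulations, lie exactly on the boundary for the published formula with one trait.

On a Kingman coalescent tree, half of the nodes have age $O_P(1/n)$. For $m=1$, $\Lambda_n^-$ therefore has order at least $(n/\log n)^{1/2}$. By Theorem 3(a), the optimum form overfits even for a single trait with known $\alpha$.

For a sense of scale, take 100 nearly independent tips and the jump form with $\xi=0$. The terminal branches alone contribute about $100\Pr(\chi_m^2>2\log197)$ to $\sum_bq_b$. This equals 0.12, 0.51, 1.4 and 3.2 for one to four traits. These numbers evaluate the asymptotic formula and are not simulation results.

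## Discussion

Each added trait gives the likelihood ratio one more degree of freedom at every branch. The ordinary BIC charges $\log n$ for it, whereas pBIC charges the logarithm of an effective sample size (Ané 2008). For a terminal branch this size typically does not grow with $n$, and half of all branches are terminal. The penalty therefore falls behind as traits are added, which agrees with the reversal that Khabbazian *et al.* (2016) observed with four traits.

The two forms react to young nodes in opposite ways, as the signs in eqn 2 show. A jump on a short terminal branch is estimated precisely and is heavily penalized. A change of optimum on that branch has had little time to act, is estimated poorly, and is lightly penalized. For protection against false shifts, our results favour the jump form with $(m-1)\log\log n$ added per shift.

The theorems concern the criterion, and not any particular software. The statements that no false shift is selected carry over to every search within our candidates that includes the true configuration. The statements of overfitting need not carry over, because a restricted search such as a lasso path may never propose the offending configurations. We have not treated missed shifts, correlated traits, or adaptation rates near 0.

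## Supporting Information

Write $L=\log n$. The letters $C$ and $\kappa$ denote positive constants, and $h$ denotes a fixed power of $L$. All three may change from line to line. 'With high probability' means with probability tending to 1. A candidate $S_0\cup S$ is referred to by $S$.

### APPENDIX S1. CONTRASTS AND THE PENALTY

Fix a trait, rescale it so that $\gamma=1$, and omit $j$. Put $u(a)=1-e^{-2\alpha a}$ and $u_b=u(a_b)$. Both $u_b$ and $1-e^{-\alpha a_b}$ are within constant factors of $t_b$.

Give each branch the length $\ell_b$ equal to the difference of $u$ between its ends. Then $V=\sum_b\ell_bz_bz_b'$ plus a multiple of $\mathbf1\mathbf1'$, which is the usual Brownian representation (Ho & Ané 2014).

Let $\mathcal H$ be the space of contrasts $\{f:f'\mathbf1=0\}$, and write $f(b)=f'z_b$. Equip $\mathcal H$ with the norm

$$\|f\|^2=\mathrm{Var}(f'Y)=\sum_b\ell_bf(b)^2.$$

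In electrical terms, $f$ is a flow between the tips and $\|f\|^2$ is its energy (Lyons & Peres 2016). There is a standard Gaussian vector $Z$ of $\mathcal H$ such that $\langle f,Z\rangle=f'(Y-\mathbb EY)$.

Define $e_b\in\mathcal H$ by $\langle e_b,f\rangle=f(b)$, and let $\Pi_S$ project onto the span of $\{e_b:b\in S\}$. For any set $S$ of branches, put

$$R_b(S)=\min\{\|f\|^2:\ f(b)=1,\ f(b')=0\text{ for }b'\in S\}=\|(I-\Pi_S)e_b\|^{-2}.$$

The minimizer is proportional to $(I-\Pi_S)e_b$, and $R_b(\emptyset)=R_b$.

**Lemma 1.**

*(a) $R_b(S)$ is non-decreasing in $S$, and is at most 2 when finite. It is at most $2u_b$ if $S$ contains no branch descending from the parent of $b$.*

*(b) If the clade of $b$ has at most $s$ lineages between ages $a<a'\le a_b$, then $R_b\ge\{u(a')-u(a)\}/s$. In particular, $R_b\ge u_b/n_b$.*

*(c) If $\|f\|=1$, then $\sum_{b:\,n_b\le M}R_bf(b)^2\le2M^2$.*

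*(d) Fix a set $F$ of branches and a set of tips $i$ with $R_{ij}(F)<\infty$. Let $g_{ij}$ be the corresponding minimizers scaled to norm 1, and let $T_i=\sum_j\langle g_{ij},Z_j\rangle^2$. For any numbers $y_i$,*

$$\Pr(T_i\le y_i\text{ for all }i)\le\exp\Big\{-2^{-m}\sum_i\Pr(\chi_m^2>y_i)\Big\}.$$

*Proof.* (a) Monotonicity is clear. If a feasible $f$ exists, follow its non-zero flow from $b$ in both directions. This gives a path between two tips that passes through $b$ and avoids $S$. The difference of these tips has squared norm at most 2. In the last case, use a path whose highest node is the parent of $b$.

(b) At each age, the lineages of the clade carry a total flow $f(b)$. Apply the Cauchy–Schwarz inequality and integrate with respect to $u$.

(c) By the same argument, $u_bf(b)^2/n_b$ is at most the energy of $f$ in the clade of $b$, including $b$. Now use $R_b\le2u_b$ and the fact that a branch lies in at most $M$ clades of size at most $M$.

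(d) For $i\ne i'$, the product $\langle g_{ij},g_{i'j}\rangle$ is a positive multiple of $g_{ij}(i')$. The minimizer for tip $i$ is the electrical flow from $i$ to the other tips, held at potential 0, in the tree with $F$ deleted. By the maximum principle, $g_{ij}(i')\le0$.

The variables $\langle g_{ij},Z_j\rangle$ are thus jointly Gaussian with non-positive correlations, and so are negatively associated (Joag-Dev & Proschan 1983). This implies that decreasing events depending on disjoint sets of these variables have a joint probability at most the product of their probabilities. Apply this to the events $\sum_j\max(\langle g_{ij},Z_j\rangle,0)^2\le y_i$. Each contains $\{T_i\le y_i\}$ and fails with probability at least $2^{-m}\Pr(\chi^2_m>y_i)$. ∎

For a candidate $S=\{b_1,\dots,b_k\}$, define $D(S)=\mathrm{pen}(S)-Q(S)$, where

$$\mathrm{pen}(S)=k\{2\log(2n-3)+\xi\}+\sum_j\sum_{l=1}^k\log\frac{w_{b_lj}^2}{R_{b_lj}(S_0\cup\{b_1,\dots,b_{l-1}\})},$$

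$$Q(S)=\sum_j\|(\Pi_{S_0\cup S}-\Pi_{S_0})Z_j\|^2\sim\chi^2_{mk}.$$

If all covariance parameters are known, then $D(S)=\mathrm{pBIC}_\xi(S)-\mathrm{pBIC}_\xi(\emptyset)$. Indeed, the residual sum of squares of $S$ is $\|(I-\Pi_{S_0\cup S})Z\|^2$. Also, the Gram matrix of the $w_be_b$ is the Schur complement of the intercept in $X'V^{-1}X$, and Gram–Schmidt gives its determinant. In particular, the order of the $b_l$ does not matter.

**A first-moment bound.** Split $S$ into *pairs* of sister branches and the remaining *singles*. Give a single $b$ and a pair with parent $x$ the weights

- $p_b=n^{-1}$ and $p_x=n^{-2}$ in the jump form;
- $p_b=n^{-1}t_b^{-m/2}$ and $p_x=n^{-2}t_x^{-3m/2}$ in the optimum form.

Let $\pi(S)$ be the product of the weights. Order $S$ by decreasing $a_b$. By Lemma 1(a), every resistance in $\mathrm{pen}(S)$ is at most 2. If $S_0=\emptyset$, it is at most $2u_b$ except for the second branch of a pair. Hence $e^{-\mathrm{pen}(S)/2}\le C^k\pi(S)$ when $\xi$ is bounded below.

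Apply Markov's inequality to $\exp\{(1-1/L)Q(S)/2\}$, whose mean is $L^{mk/2}$. Since $\pi(S)\ge n^{-2k}$, we have $\pi(S)^{-1/L}\le e^{2k}$, and so

$$\Pr\{D(S)\le|S|\}\le h^{|S|}\pi(S).\qquad\text{eqn S1}$$

Consequently $\sum_S2^{|S|}\Pr\{D(S)\le|S|\}\le e^W$, where

$$W=\sum_b\log(1+hp_b)+\sum_x\log(1+hp_x).$$

Thus, with high probability,

$$D(S)\le|S|\quad\text{implies}\quad|S|\le2W+L.\qquad\text{eqn S2}$$

### APPENDIX S2. ESTIMATED COVARIANCE PARAMETERS

**Lemma 2.** *Under (H1), with high probability, all candidates $S$ and all $\xi$ satisfy*

$$|\mathrm{pBIC}_\xi(S)-\mathrm{pBIC}_\xi(\emptyset)-D(S)|\le|S|\,n^{-\epsilon/4},\qquad Q(S)\le C|S|L.$$

*Proof.* It suffices to treat one trait. Its true mean lies in the span of every candidate, so we may take it to be 0. Let $\theta=(\log\gamma,\alpha)$ have covariance $\Sigma_\theta$ and true value $\theta_0$. Put $d=\|\theta-\theta_0\|_1$.

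*Step 1: continuity.* Let $B(a)_{ii'}$ be the indicator that $a_{ii'}\le a$. Then

$$V(\alpha)=\int_0^\infty2\alpha e^{-2\alpha a}B(a)\,\mathrm da.$$

The blocks of $B(a)$ merge as $a$ grows, so $B(a)\preceq nB(a')$ for $a'\le a$. Hence $B(a)\preceq CnV(\alpha)$ for $a\ge1$. Differentiate in $\alpha$ and split the integral at a large multiple of $L$. This gives $\pm\partial_\alpha V\preceq CLV$, and therefore

$$\Sigma_{\theta'}\preceq e^{CL\|\theta-\theta'\|_1}\Sigma_\theta.\qquad\text{eqn S3}$$

*Step 2: separation.* Following an idea of Ho & Ané (2013), we use contrasts along disjoint paths. Mark each internal node independently with probability $1/3$. Call a node open if it is a tip, or if it is unmarked and has an open child. By induction, each node is open with probability at least $1/2$.

Thus each internal node $x$ is marked and has two open children with probability at least $1/12$. Every such node joins two tips by a path whose other nodes are unmarked, and these paths share no branch. The differences between the paired tips are independent under every $\theta$, with variances $2\gamma u_\alpha(a_x)$.

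Let $s_x$ be the log ratio of this variance under $\theta$ and $\theta_0$. Two centred normal laws with this variance ratio have Hellinger affinity $\cosh(s_x/2)^{-1/2}$. Affinity can only increase when the data are reduced. Averaging over the marks, the affinity $\mathrm{aff}(\theta)$ of the full laws satisfies

$$-\log\mathrm{aff}(\theta)\ge\frac1{24}\sum_x\log\cosh(s_x/2).$$

The function $\partial_\alpha\log u_\alpha(a)=2a/(e^{2\alpha a}-1)$ is bounded and decreasing in $a$, with slope bounded away from 0 on $[0,1]$. Therefore

$$|s_x-\log(\gamma/\gamma_0)|\le C|\alpha-\alpha_0|,\qquad|s_x-s_{x'}|\ge\kappa|\alpha-\alpha_0|\,|t_x-t_{x'}|.$$

If $|\log(\gamma/\gamma_0)|\ge2C|\alpha-\alpha_0|$, the first inequality gives $|s_x|\ge\kappa d$ for every $x$. Otherwise $d$ is bounded and comparable to $|\alpha-\alpha_0|$, and we use the second inequality with (H1). In both cases,

$$-\log\mathrm{aff}(\theta)\ge n^{1-o(1)}\min(d,d^2).$$

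*Step 3: uniform consistency.* Choose coordinates in which $\Sigma_{\theta_0}=I$ and the data vector $\tilde Z$ is standard normal. Put $\Omega=\Sigma_\theta^{-1}$ and $r=|S_0|+|S|+1$. Let $\phi_0$ be the true density and $\hat\phi_{S,\theta}$ the density maximized over the means allowed by $S$.

The quadratic form in $\hat\phi_{S,\theta}$ is a matrix $\Omega_S$ with $0\preceq\Omega_S\preceq\Omega$, and $\Omega-\Omega_S$ has rank at most $r$. By a Gaussian integral and eigenvalue interlacing,

$$\mathbb E(\hat\phi_{S,\theta}/\phi_0)^{1/2}=\frac{(\det\Omega)^{1/4}}{\det\{(I+\Omega_S)/2\}^{1/2}}\le\mathrm{aff}(\theta)\,(1+\|\Omega\|)^{r/2}.$$

By eqn S3, $\|\Omega\|\le e^{CLd}$. There are at most $\exp(Cn^{1-\epsilon}L)$ candidates. If $d\ge n^{-\epsilon/3}/2$, the sum of the last display over all candidates is therefore at most

$$\exp\big\{-(1+d)\big(n^{1-2\epsilon/3-o(1)}-Cn^{1-\epsilon}L\big)\big\}.$$

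The sum of this bound over a grid of mesh $n^{-3}$ tends to 0.

Every $\theta$ has a grid point $\theta'$ within $O(n^{-2})$ such that $\Sigma_\theta\preceq\Sigma_{\theta'}\preceq e^{1/n}\Sigma_\theta$: round $\alpha$, then raise $\log\gamma$ by about $n^{-2}$. It follows that $\hat\phi_{S,\theta}\le2\hat\phi_{S,\theta'}$. A maximum likelihood estimate satisfies $\hat\phi_{S,\hat\theta}\ge\phi_0$. By Markov's inequality, with high probability every candidate has its estimate within $d\le n^{-\epsilon/3}$.

*Step 4: substitution.* For such $\theta$, eqn S3 gives $\Omega=I+E$ with $\|E\|\le\eta=CLn^{-\epsilon/3}$. Let $\Pi$ be the orthogonal projection onto the means allowed by $S$. The fitted sum of squares at $\theta$ is

$$\{1+O(\eta)\}\,\|\Pi\tilde Z+\Pi E\tilde Z\|^2.$$

A chi-square union bound over candidates and grid points gives, with high probability,

$$\|\Pi\tilde Z\|^2\le CrL,\qquad\|\Pi E\tilde Z\|^2\le C\eta^2rL.$$

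These bounds extend between grid points by eqn S3 and $\|\tilde Z\|\le n$. The fitted sum of squares thus differs from its value at $\theta_0$ by $O(\eta rL)$.

The maximized log likelihood ratio of $S$ to $\emptyset$ lies between the fixed-$\theta$ log ratios at their two estimates. Finally, replacing $\theta_0$ by an estimate changes each log determinant by $O(\eta r)$. Since $r\le C|S|$ for non-empty $S$, the lemma follows. ∎

### APPENDIX S3. PROOF OF THEOREM 1

For a set $E$ of branches, write $p(E)=\sum_{b\in E}p_b$. Under the hypotheses of the theorem,

$$p(E)\le h\,(|E|/n)^{3/8},\qquad\sum_xp_x\le hn^{-1/8}.\qquad\text{eqn S4}$$

This is immediate in the jump form. In the optimum form, the first bound is Hölder's inequality with (H3). The second follows from $\sum t_x^{-3/2}\le(\sum t_x^{-4/5})^{15/8}$. In particular $W\le h$.

Also $c_b\ge L/2$ for large $n$, because (H3) gives $t_b\ge(nh)^{-5/4}$ in the optimum form. As in eqn S1, $q_b\le hp_b$.

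Put $M=L^A$, where $A$ is a large constant chosen below. The powers $h$ never depend on $A$.

**Step 1: cutting the tree into patches.** Repeatedly delete a lowest branch below which at least $\sqrt n$ tips remain attached. Let $F$ consist of the deleted branches together with $S_0$, so that $|F|\le2\sqrt n$. Call the components of the tree without $F$ *patches*. Each has at most $2\sqrt n$ tips, and hence $O(\sqrt n)$ branches.

The contrasts vanishing on $F$ form the orthogonal sum of the spaces of contrasts supported on single patches. Hence the minimizer $f_b$ for $R_b(F)$ is supported on the patch of $b$. It follows that

$$R_b\le R_b(S_0\cup S')\le R_b(F)\quad\text{if }S'\text{ has no branch in the patch of }b.\qquad\text{eqn S5}$$

Call $b$ *small* if $n_b\le M$, and *large* otherwise. We sort the branches into three classes.

- A *regular* branch is small and has $R_{bj}(F)\le(1+n^{-1/4})R_{bj}$ for all $j$.
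- A *light* branch is large and has $R_{bj}(F)\le M^{-1/4}$ for all $j$.
- All other branches, including those of $F$, are *exceptional*.

We claim that there are $O(nM^{-1/4})$ exceptional branches.

For small branches, sum Lemma 1(c) over an orthonormal basis of the range of $\Pi_F$:

$$\sum_{b\text{ small}}\Big(1-\frac{R_b}{R_b(F)}\Big)=\sum_{b\text{ small}}R_b\|\Pi_Fe_b\|^2\le2M^2|F|.$$

So only $O(M^2n^{3/4})$ small branches fail to be regular.

The minimal large branches have disjoint clades, so there are at most $n/M$ of them. The large branches therefore split into at most $2n/M$ descending chains, with a small side clade attached at each interior node of a chain.

Put $J=\lceil\sqrt M\rceil$. The *window* of $b$ consists of $b$ and the $J$ branches on each side of it in its chain, when these exist. Choose one tip in each of the $2J$ side clades of the window. Give it the coefficient $1/J$ if it lies below $b$, and $-1/J$ otherwise. This contrast has $f(b)=1$ and

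$$\|f\|^2\le\ell(\text{window})+2/J.$$

It shows that $b$ is light unless one of the following occurs.

1. The branch is too near an end of its chain. This affects at most $2J$ branches per chain.
2. Its window is longer than $M^{-1/4}/2$ for some trait. A chain has length at most 1, so this affects $O(JM^{1/4})$ branches per chain.
3. Its window or side clades meet $F$. This affects $O(J|F|)$ branches in all.

Adding these counts proves the claim.

**Step 2: configurations with no isolated branch.** A branch of $S$ is *isolated* if it is regular and is the only branch of $S$ in its patch. Call $S$ a *core* if it has no isolated branch. We show that, with high probability,

$$D(S)>|S|\quad\text{for every non-empty core }S.\qquad\text{eqn S6}$$

First consider a light single that is alone in its patch. By eqn S5, its resistance in $\mathrm{pen}(S)$ is at most $M^{-1/4}$. In the optimum form it is also at most $Ct_b$, so its square root is at most $Ct_b^{1/5}M^{-3/40}$. In eqn S1 we may therefore replace its weight by

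$$\tilde p_b=n^{-1}M^{-3/40}\ \text{ (jump form)},\qquad\tilde p_b=n^{-1}t_b^{-4/5}M^{-3/40}\ \text{ (optimum form)}.$$

Every core is a disjoint union of groups of three kinds:

1. a pair or an exceptional single, possibly with one non-exceptional single from the patch that it meets;
2. a light single that is alone in its patch;
3. two or more non-exceptional singles in one patch.

To see this, consider a patch with exactly one non-exceptional single. Either that single is alone, and so is light, or it can be attached to a pair or an exceptional single meeting the patch.

By eqn S4, each patch has weight at most $hn^{-3/16}$. Including a factor $h$ per branch, the total weights of all possible groups of the three kinds are respectively at most

$$h\,(n^{-1/8}+M^{-3/32}),\qquad hM^{-3/40},\qquad hn^{-3/16}.$$

Choose $A$ so large that their sum $\omega$ tends to 0. The sum of eqn S1 over non-empty cores is then at most $e^\omega-1\to0$, which proves eqn S6. The same bounds give

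$$\sum_{b\text{ not regular}}q_b=o(1).\qquad\text{eqn S7}$$

**Step 3: isolated branches contribute additively.** For regular $b$, put

$$g_{bj}=f_{bj}/\|f_{bj}\|,\qquad T_b=\sum_j\langle g_{bj},Z_j\rangle^2.$$

Then $T_b\sim\chi_m^2$, and the families of $T_b$ in different patches are independent.

Let $b$ be isolated in $S$, and let $S'=S\setminus\{b\}$. By eqn S5,

$$\mathrm{pen}(S)-\mathrm{pen}(S')=c_b+O(n^{-1/4}).$$

Also $Q(S)-Q(S')=\sum_j\langle g'_j,Z_j\rangle^2$, where $g'_j=f'_j/\|f'_j\|$ and $f'_j$ is the minimizer for $R_{bj}(S_0\cup S')$. Since $f_{bj}$ is feasible for that problem, $\langle f'_j,f_{bj}-f'_j\rangle=0$. Hence

$$\langle g'_j,g_{bj}\rangle=\frac{\|f'_j\|}{\|f_{bj}\|}\ge(1+n^{-1/4})^{-1/2},\qquad\text{so}\qquad\|g'_j-g_{bj}\|\le n^{-1/8}.\qquad\text{eqn S8}$$

Take a Gaussian union bound over all pairs $(S,b)$ with $|S|\le h$. With high probability it gives $Q(S)-Q(S')=T_b+O(hn^{-1/8})$ for all of them.

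Removing the isolated branches $S_{\rm iso}$ from $S$ leaves a core $S_{\rm core}$. With Lemma 2, we obtain, uniformly over $|S|\le h$,

$$\mathrm{pBIC}_\xi(S)-\mathrm{pBIC}_\xi(\emptyset)=D(S_{\rm core})+\sum_{b\in S_{\rm iso}}(c_b-T_b)+O(n^{-\epsilon/10}).\qquad\text{eqn S9}$$

**Step 4: the Poisson law.** For a patch $P$, let $G_P$ be the maximum of $T_b-c_b$ over its regular branches, with $G_P=-\infty$ if there are none.

On $[1,\infty)$, the $\chi^2_m$ density is at most a constant times the tail probability. Since $\sum_bq_b\le h$, with high probability no regular branch has $|T_b-c_b|\le n^{-\epsilon/20}$.

Form $S^*$ by taking a maximizing branch from each patch with $G_P>0$. The contrasts $f_b$ show that $S_0\cup S^*$ is identifiable. By Markov's inequality, $|S^*|\le h$ with high probability. A minimizer $\hat S$ of $\mathrm{pBIC}_\xi$ also has size at most $h$, by Lemma 2 and eqn S2.

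Compare $\hat S$ with $S^*$ in eqn S9. A non-empty core would cost more than 1, by eqn S6. Using a patch with $G_P<0$, or omitting one with $G_P>0$, would cost at least $n^{-\epsilon/20}$. Both costs exceed the error term. So, with high probability,

$$\hat k_\xi=\#\{P:G_P>0\}.$$

This is a sum of independent indicators. Its mean is $\nu_n=\sum_P\Pr(G_P>0)\le\sum_bq_b$, and each indicator has probability at most $hn^{-3/16}$. By Le Cam (1960), the total variation distance from such a sum to the Poisson law with the same mean is at most the sum of the squared probabilities. Here that sum is at most $hn^{-3/16}\to0$.

**Step 5: the mean.** If $c_b\le4L$, then $q_b$ is within constant factors of $L^{m/2-1}e^{-c_b/2}$. If $c_b>4L$, both quantities are at most $hn^{-2}$. As $R_{bj}\le Ct_b$, this gives the upper bound on $\sum_bq_b$.

*Optimum form.* Apply Lemma 1(d) to the regular tips of each patch, and use eqn S7. This gives $\nu_n\ge\frac14\sum_iq_i-o(1)$, where the sum is over all tips. For a tip, $R_i\ge u_i$, so $e^{-c_i/2}\ge\kappa e^{-\xi/2}n^{-1}t_i^{-1/2}$.

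Map each internal node to the tip reached by going left once and then always right. This map is injective, and the image $i$ of $x$ has $t_i\le t_x$. Thus

$$\sum_it_i^{-1/2}\ge\sum_xt_x^{-1/2},\qquad\text{eqn S10}$$

and the lower bound on $\nu_n$ follows.

*Jump form.* Put $R_b^*=\min_jR_{bj}$ and $\tau=L^{-1+1/(2m)}$. Take distinct regular branches $b,b'$ in one patch, both with $R^*\ge\tau$, and let $\rho=\max_j|\langle g_{bj},g_{b'j}\rangle|$. Then $T_b+T_{b'}$ is at most $1+\rho$ times a $\chi^2_{2m}$ variable. Since $c_b+c_{b'}\ge4L-C$,

$$\Pr(T_b>c_b,\ T_{b'}>c_{b'})\le hn^{-2/(1+\rho)}.$$

The $O(n^{3/2})$ such pairs with $\rho\le1/5$ contribute $O(hn^{-1/6})$ in total.

For the other pairs, the argument for eqn S8 shows that $g_{bj}$ is within $n^{-1/8}$ of $e_{bj}/\|e_{bj}\|$. By Lemma 1(c), each $b$ therefore has only $O(M^2)$ partners with $\rho>1/5$. Two distinct small branches form an identifiable configuration. So, by Lemma 1(a), the cosine $\rho_0$ between $e_{bj}$ and $e_{b'j}$ satisfies

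$$1-\rho_0^2=R_{bj}/R_{bj}(\{b'\})\ge\tau/2.$$

Hence $\rho\le1-\tau/5$, and these pairs contribute at most $hM^2e^{-\tau L/10}=o(1)$. Bonferroni's inequality and eqn S7 now give

$$\nu_n\ge\sum_{b:\,R_b^*\ge\tau}q_b-o(1).\qquad\text{eqn S11}$$

The omitted $q_b$ sum to $O(L^{m/2-1}\tau^{m/2})+o(1)$ if the $\alpha_j$ are equal, and to $O(\tau^{1/2})+o(1)$ if $m\le2$. Both bounds tend to 0, which proves the last assertion of the theorem.

In all cases, eqn S11 gives

$$\nu_n\ge\kappa e^{-\xi/2}L^{m/2-1}n^{-1}\sum_b(R_b^*)^{m/2}-o(1),$$

because the terms with $R_b^*<\tau$ contribute $O(L^{-3/4})$ to the right-hand side. It remains to show that $\sum_b(R_b^*)^{m/2}\ge\kappa\sum_xt_x^{m/2}$.

For $l\ge1$, let $N_l$ count the nodes older than $2^{-l}$. Then

$$\sum_xt_x^{m/2}\le C\sum_l2^{-lm/2}N_l.$$

Call $l$ good if $N_{l+1}\le2^mN_l$. Any other term of the series is less than $2^{-m/2}$ times the next term. So the good indices carry at least a fraction $1-2^{-m/2}$ of the series.

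For good $l$ with $N_l\ge1$, there are $N_l+1$ branches crossing age $2^{-l}$. At least half of them have at most $2^{m+1}$ descendant lineages at age $2^{-l-1}$. By Lemma 1(b), these have $R_b^*\ge\kappa2^{-l}$. Finally, for a fixed branch, the sum of $2^{-lm/2}$ over all $l$ with $R_b^*\ge\kappa2^{-l}$ is at most $C(R_b^*)^{m/2}$. This proves the inequality and the theorem. ∎

### APPENDIX S4. PROOFS OF THEOREMS 2 AND 3

**The sample variances.** If $\xi<\xi'$, adding the two optimality inequalities shows that $\hat k_{\xi'}\le\hat k_\xi$. We can therefore bracket the random offset $\hat\xi$ by constants.

Without true shifts, $v_j/\gamma_j$ is a non-negative combination of independent $\chi^2_1$ variables. Its coefficients sum to $\bar u_j\le1$, the average of $u(a_{ii'})$ over pairs of tips. Thus

$$\mathbb Ee^{v_j/(4\gamma_j)}\le\sqrt2,\qquad\mathbb Ee^{-yv_j/\gamma_j}\le(1+2y\bar u_j)^{-1/2}\quad(y>0).$$

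Bounded true means replace $v_j$ by at most $2v_j+C$, and can only decrease the second expectation. Hence

$$\Pr(\hat\xi\ge y)\le C\exp(-\kappa e^{y/m}).\qquad\text{eqn S12}$$

Under (H2), $\bar u_j\ge\kappa$, so $\hat\xi$ is also bounded below in probability.

**Proof of Theorem 2.** On the event $|\hat\xi|<y$, we have $\hat k_{\zeta_n+y}\le\hat k\le\hat k_{\zeta_n-y}$. Apply Theorem 1 for fixed $y$, and then let $y\to\infty$. This gives every assertion except the necessity of $\lambda_n\to0$.

Suppose that $\lambda_n\ge\lambda>0$ along a subsequence. Along it,

$$\liminf\Pr(\hat k\ge1)\ge1-\exp(-\kappa_1\lambda e^{-y/2})-C\exp(-\kappa e^{y/m}).$$

The right-hand side is positive for large $y$. ∎

**The Poisson entry of Table 1.** On constant-rate Yule trees, the average entry of $V$ tends to 0. So $v_j/\gamma_j$ has mean tending to 1 and variance tending to 0, and $\hat\xi\to0$ in probability. For $m=2$, $q_b=e^{-c_b/2}$ exactly. Bracketing with $y\downarrow0$ gives the stated mean.

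**Proof of Theorem 3(a).** Fix $\xi=y$. By Lemma 2, with high probability $\hat k_y\ge1$ whenever some tip has $D(\{i\})<-1$. Lemma 1(d) with $F=\emptyset$ gives

$$\Pr(\hat k_y=0)\le\exp\Big\{-2^{-m}\sum_i\Pr(\chi_m^2>c_i+1)\Big\}+o(1).$$

Since $R_{ij}\ge u_{ij}$, we have $c_i\le2L+y+m\log t_i+C$.

For $m\ge2$, the sum over tips is at least $\kappa e^{-y/2}L^{m/2-1}$, and it diverges if $m\ge3$. For $m=1$, use $\Pr(\chi^2_1>c)\ge\kappa\min(1,L^{-1/2}e^{-c/2})$ for $c\le3L$. With eqn S10, the sum is then at least $\kappa\min(1,e^{-y/2}\Lambda_n^-)$.

Finally, $\Pr(\hat k\ge1)\ge\Pr(\hat k_y\ge1)-\Pr(\hat\xi\ge y)$. We conclude by eqn S12, taking $y$ large. ∎

**Proof of Theorem 3(b).** Conditions (H1) and (H2) hold with high probability, so it suffices to treat a fixed $\xi$. Put $a_*=n^{-4/(3m)}$. With high probability, all nodes are older than $n^{-2}$.

*Upper bound.* The node ages have a bounded density, so the expected number of nodes younger than $a_*$ is $O(na_*)$. Each of them, with its two branches, contributes $O(L)$ to $W$. For the older nodes,

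$$\mathbb E\sum p_x\le Cn^{-1}a_*^{1-3m/2}=Cna_*,\qquad\mathbb E\sum p_b\le C\max(L,a_*^{1-m/2})\le Cna_*.$$

Thus $W\le hna_*$ with high probability. Lemma 2 and eqn S2 give $\hat k_\xi\le hna_*$.

*Lower bound.* Fix a small $\eta>0$. An index $i$ with $H_i\le n^{-\eta}a_*$ and $H_{i-1},H_{i+1}>2$ defines a cherry whose parent is older than 2. These events are independent for indices at least three apart. So, with high probability, their number has order $n^{1-\eta}a_*$.

Let $S^*$ contain both terminal branches of each such cherry. It is identifiable because it omits some tip, and it is a candidate because $\epsilon<4/(3m)$.

Consider the resistances in $\mathrm{pen}(S^*)$ for a cherry with node $x$. The first branch has resistance at least its own length, which is at least $\kappa t_x$. For the second branch, every feasible contrast vanishes on the first, and so carries a unit flow through the stem of the cherry. Its resistance is therefore at least $\kappa$. The pair contributes at most

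$$4L+3m\log t_x+C\le-3m\eta L+C$$

to the penalty. Hence $D(S^*)\le-|S^*|$ for large $n$.

On the other hand, every candidate has $D(S)\ge-C|S|L$, by Lemmas 1(a) and 2 and the bound $t_x\ge n^{-2}$. By Lemma 2 again, a minimizer must contain at least $|S^*|/(CL)$ shifts. As $\eta$ is arbitrary, the two bounds give $\log\hat k/\log n\to1-4/(3m)$ in probability. ∎
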